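\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Dice Graphs: Characterizing Cyclic Probabilities via an Independent Curl Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose $n$ independent random variables sit on a cycle, and each is compared with the next. Which lists of winning probabilities can occur? How rare are the lists that cannot? The first question goes back to Steinhaus and Trybu\l a. It was answered for $n=3$ in 1961 and has remained open for $n\geq4$. We answer it for every $n$ with an analog of the curl condition of expert graphs for independent variables. A list occurs if and only if it and its complement pass a continued fraction test. We deduce that the impossible lists have volume $2^{1-n}+O((\pi/8)^n)$. We also show that testing cycles is sufficient on a graph exactly when no edge lies on two cycles, and that the best margin with which dice can realize all tournaments on $n$ vertices is of order $1/n$.
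\end{abstract}

\section{Introduction}
Treatments, materials and players are often compared by asking how likely a random draw from one is to beat an independent draw from another. These winning probabilities constrain each other, but less than intuition suggests. This paper finds the exact constraints along a chain or cycle of comparisons.

The standard illustration is Efron's set of dice, shown in Table~\ref{tab:efron}. Each die beats the next with probability only $\frac13$, and $X_4$ beats $X_1$ with probability $\frac13$ as well. Whichever die we pick, an opponent can pick one that wins two times out of three.

\begin{table}[h]
\caption{Efron's dice.}\label{tab:efron}
\centering
\begin{tabular}{|c|c|c|}
\hline
Die & Faces & Probability of beating the next die\\ \hline
$X_1$ & $3,3,3,3,3,3$ & $1/3$\\ \hline
$X_2$ & $0,0,4,4,4,4$ & $1/3$\\ \hline
$X_3$ & $1,1,1,5,5,5$ & $1/3$\\ \hline
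$X_4$ & $2,2,2,2,6,6$ & $1/3$\\ \hline
\end{tabular}
\end{table}

Now suppose we are handed only the last column and asked for the dice. If the rolls may be correlated, the task is possible exactly when the column sums to a value between $1$ and $n-1$. For independent rolls the sum does not decide the matter. We will see that $(.9,.9,.5,.5)$ can be achieved, while $(.9,.5,.9,.5)$ cannot.

A tuple $\x\in[0,1]^n$ that can be achieved by independent variables is called \emph{cyclic}. Our main result, Theorem~\ref{thm:main}, is the following test. Start somewhere on the cycle, go around once, and compute
\[
w_0=0,\qquad w_i=\frac{x_i}{1-w_{i-1}},
\]
stopping if a value of at least $1$ appears. Say that $\x$ passes if this happens for some starting point. Then $\x$ is cyclic if and only if both $\x$ and $(1-x_1,\ldots,1-x_n)$ pass.

\subsection{Related work}
The problem originates with Steinhaus and Trybu\l a \cite{ST}. Trybu\l a \cite{T61}, and later Suck \cite{Suck}, characterized cyclic triples. Work on larger $n$ \cite{Usiskin,T65,Bogdanov,Komisarski} has centered on the largest possible value of $\min_i x_i$, which is
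\begin{equation}\label{eq:pin}
\pi_n=1-\frac{1}{4\cos^2(\pi/(n+2))}.
\end{equation}
Vuksanovic and Hildebrand \cite{VH} record the characterization as open for $n\geq4$. They show that a tuple is cyclic if some two neighboring entries have sum at least $1$ and some two have sum at most $1$. For the volume $p_n$ of the cyclic tuples they prove $2\cdot4^{-n}\leq1-p_n\leq3(2/\pi)^n$.

Our setting parallels the expert graphs of Mazaheri, Jain and Bruck \cite{MJB}. They write a graph of pairwise probabilities as an average over hidden states, and reduce each state to rankings by means of \emph{prefix graphs}. The sum of the weights around a cycle, which they call the \emph{curl}, is the only obstruction on a single cycle, and sums along paths bound missing edges. They do not consider independent variables. Independence forces the hidden state to have a product distribution, so the feasible set is no longer convex. We show that analogs of their cycle and path results still hold once sums along paths are replaced by continued fractions.

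These continued fractions are classical. They describe Wall's chain sequences \cite{Wall} and Shearer's bound for the local lemma on a path \cite{Shearer}. He, Li, Liu, Wang and Xia \cite{HLLWX} used the same recursion, optimized over starting points, to find the boundary of the variable version of the local lemma on cycles. The necessity half of our test can be deduced from their theorem, applied to the events $\{X_i>X_{i+1}\}$. We give a short direct proof of that half. Their theorem concerns arbitrary events and is one-sided. It does not produce variables with prescribed winning probabilities, which is the other half of the problem.

Finally, every tournament can be realized by dice (see, e.g., \cite{AD}). For correlated rankings, Alon \cite{Alon} showed that the best margin over $\frac12$ that can be guaranteed is of order $n^{-1/2}$. We find the corresponding order for independent variables.

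\subsection{Paper outline}
\begin{itemize}
\item Section~\ref{sec:framework} fixes notation and introduces \emph{dice graphs}.
\item Section~\ref{sec:curl} defines the \emph{independent curl condition} and proves that it is necessary.
\item Section~\ref{sec:synthetic} turns the condition into bounds on missing edges.
\item Section~\ref{sec:equiv} proves that the condition is sufficient on cycles. It then treats the volume $p_n$ and other graphs, with proofs in the Appendix.
\item Section~\ref{sec:conclusion} lists some remaining questions.
\end{itemize}

\section{The dice graph framework}\label{sec:framework}
\subsection{Notation}
\begin{itemize}
\item Bold symbols are finite sequences, such as $\x=(x_1,\ldots,x_m)$.
\item The \emph{complement} of $\x$ is $\bar\x=(1-x_1,\ldots,1-x_m)$, and its \emph{reversal} is $\x^R=(x_m,\ldots,x_1)$.
\item A \emph{rotation} of $\x$ is a sequence $(x_{k+1},\ldots,x_m,x_1,\ldots,x_k)$ with $0\leq k<m$.
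\item Graphs are finite and simple. Cycles have length $n\geq3$, and their indices are read modulo $n$.
\item A \emph{die} is any real random variable. If it takes finitely many values, these are its \emph{faces}. A \emph{fair} die is uniform on a finite list, with repeats allowed.
\end{itemize}

\subsection{Dice graphs}
\begin{defn}
A \textbf{weighting} of a graph gives each edge $\{i,j\}$ two weights $f(i,j),f(j,i)\in[0,1]$ with sum $1$. It is a \textbf{dice graph} if there are independent dice $X_i$, with $\Pr(X_i=X_j)=0$ for all $i\neq j$, such that on every edge
\[
f(i,j)=\Pr(X_i>X_j).
\]
A tuple $\x\in[0,1]^n$ is \textbf{cyclic} if the $n$-cycle with $f(i,i+1)=x_i$ is a dice graph.
\end{defn}
The definition in \cite{VH} has the opposite inequality. Negating all dice shows that the two agree.

\begin{obs}\label{obs:states}
Give each die a finitely valued hidden state $S_i$, with the pairs $(X_i,S_i)$ independent. Let $f_u$ be the weighting obtained by conditioning on $S_i=u_i$ for all $i$. Then
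\[
f=\sum_u d(u)f_u,\qquad d(u)=\prod_i\Pr(S_i=u_i).
\]
\end{obs}
This is the situational decomposition of \cite{MJB} with a product distribution $d(\cdot)$. Both halves of our proof will use just two states per die. For necessity, this is made possible by a standard reduction.

\begin{lem}\label{lem:faces}
The die at a vertex $i$ of degree $k$ can be replaced by one with at most $k+1$ faces without changing any weight. If $i$ has exactly two neighbors $h,j$, it can be replaced by one with at most two faces without increasing $f(h,i)$ or $f(i,j)$.
\end{lem}
\begin{IEEEproof}
Let $T$ be the set of reals that are not atoms of any other die, so that $X_i\in T$ almost surely. Let $v(t)\in\mathbb{R}^k$ list the weights at $i$ when $X_i$ is replaced by the constant $t$. The actual weights are $\mathbb{E}[v(X_i)]$. A convex set in $\mathbb{R}^k$ that contains a bounded random vector almost surely also contains its mean. By Carath\'eodory's theorem, the mean is thus a convex combination of $k+1$ points of $v(T)$, and this combination is the new die.

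For the second claim, use the coordinates $(f(h,i),f(i,j))$. The mean lies in a triangle with corners in $v(T)$. Move it in the direction $(-1,-1)$ until it lies on a side.
\end{IEEEproof}

\section{The independent curl condition}\label{sec:curl}
\subsection{Definition of path weight}
\begin{defn}
Let $\x=(x_1,\ldots,x_m)$ have nonnegative entries. Put $w_0=0$, and let $w_i$ be the largest $s\in[0,1]$ with $s(1-w_{i-1})\leq x_i$. The \textbf{path weight} of $\x$ is $W(\x)=w_m$. We call $\x$ \textbf{saturated} if $W(\x)=1$.
\end{defn}
This is the recursion of the introduction, held at $1$ once it gets there. The empty sequence has path weight $0$.

\begin{exmp}
For $\x=(\frac13,\frac13,\frac13,\frac13)$ the values $w_i$ are $\frac13,\frac12,\frac23,1$, so $\x$ is saturated.
\end{exmp}

\begin{defn}
A \textbf{certificate} for $\x$ is a sequence $s_0,\ldots,s_m\in[0,1]$ with $s_0=0$ and $s_i(1-s_{i-1})\leq x_i$ for $1\leq i\leq m$.
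\end{defn}
We write $Q(\x)$ for the symmetric tridiagonal matrix of size $m+1$ with unit diagonal and off-diagonal entries $-\sqrt{x_1},\ldots,-\sqrt{x_m}$. The following facts are familiar from the theory of chain sequences \cite{Wall}.

\begin{lem}\label{lem:basic}
Path weights have these properties.
\begin{enumerate}
\item[(a)] For $t\in[0,1]$, we have $W(\x)\geq t$ if and only if $\x$ has a certificate ending in $t$.
\item[(b)] A saturated sequence stays saturated if we increase entries, add entries at either end, or reverse it. The sequences $(1)$ and $(a,b)$ with $a+b\geq1$ are saturated.
\item[(c)] A concatenation $(\x,t,\y)$ is saturated if and only if $t\geq(1-W(\x))(1-W(\y^R))$.
\item[(d)] $\x$ is saturated if and only if $Q(\x)$ is not positive definite.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) If $W(\x)\geq t$, then $w_0,\ldots,w_{m-1},t$ is a certificate. Conversely, every certificate has $s_i\leq w_i$ by induction, because $s_i(1-w_{i-1})\leq s_i(1-s_{i-1})\leq x_i$.

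(b) A certificate ending in $1$ survives an increase of entries, and can be padded with zeros in front and ones behind. For the reversal use $1-s_m,\ldots,1-s_0$. The two short sequences have certificates $0,1$ and $0,\min(a,1),1$.

(c) Consider a certificate ending in $1$, with values $s$ and $s'$ on either side of the entry $t$. Its first part is a certificate for $\x$ ending in $s$. Its second part, reversed and complemented, is a certificate for $\y^R$ ending in $1-s'$. Hence it exists exactly when $s'(1-s)\leq t$ for some $s,s'\in[0,1]$ with $s\leq W(\x)$ and $1-s'\leq W(\y^R)$.

(d) Gaussian elimination on $Q(\x)$ has pivots $d_0=1$ and $d_i=1-x_i/d_{i-1}$. While these are positive they equal $1-w_i$. The first nonpositive pivot occurs at the first $i$ with $w_i=1$.
\end{IEEEproof}

\subsection{The condition}
\begin{defn}
A weighting obeys the \textbf{independent curl condition} if, for every cycle and both of its directions, some rotation of the sequence of weights is saturated.
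\end{defn}
By Lemma~\ref{lem:basic}(b), on a single cycle this says that $\x$ and $\bar\x$ each have a saturated rotation. Since $s_i(1-s_{i-1})\geq s_i-s_{i-1}$, a saturated sequence has sum at least $1$. The condition therefore strengthens the ordinary curl bounds $1\leq\sum_ix_i\leq n-1$.

The ordinary bounds hold because a single ranking cannot ascend all the way around a cycle. With independent dice, any choice of one face per die is a possible ranking. We can therefore try to ascend greedily and see where the attempt fails.

\begin{lem}\label{lem:necessary}
Every dice graph obeys the independent curl condition.
\end{lem}
\begin{IEEEproof}
Take a directed cycle with weights $x_i=\Pr(X_i>X_{i+1})$ and discard the rest of the graph. By Lemmas~\ref{lem:faces} and~\ref{lem:basic}(b), we may assume that $X_i$ has a low face $a_i$ and a high face $b_i>a_i$, and that all $2n$ faces are distinct. A face may have probability zero. Put $q_i=\Pr(X_i=a_i)$.

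Start at any low face. From a face of $X_i$, move to the smallest larger face of $X_{i+1}$, and stop if there is none. The walk is increasing, so it never repeats a face. Rotate the labels so that the last low face visited is $a_1$. The walk then ends with
\[
a_1<b_2<\cdots<b_m,\qquad 1\leq m\leq n+1.
\]
If $m=1$, then $a_1>b_2$, so $x_1=1$ and we are done. Otherwise, since the walk skipped the low faces, $a_1>a_2$ and $b_i>a_{i+1}$ for $2\leq i<m$. Since it stopped, $b_m>b_{m+1}$. This gives
\begin{equation}\label{eq:walk}
\begin{gathered}
x_1\geq q_2,\qquad x_m\geq1-q_m,\\
x_i\geq q_{i+1}(1-q_i)\quad(2\leq i<m).
\end{gathered}
\end{equation}
If $m\leq n$, then $0,q_2,\ldots,q_m,1$ is a certificate for $(x_1,\ldots,x_m)$, so $\x$ is saturated.

It remains to treat $m=n+1$, where the first edge is used twice. Now $a_1>a_2$ and $b_1>b_2$, so $X_1$ can lose to $X_2$ only by rolling $a_1$ against $b_2$. Thus
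\[
x_1\geq1-\kappa,\qquad \kappa=q_1(1-q_2).
\]
If $\kappa=0$ we are done. Otherwise, for $\sqrt\kappa\leq\theta\leq1$, put
\[
\y(\theta)=\left(x_2/\theta^2,\ x_3,\ldots,x_{n-1},\ x_n\theta^2/\kappa\right).
\]
At $\theta_0=\sqrt{1-q_2}$, the bounds (\ref{eq:walk}) show that $0,q_3,\ldots,q_n,1$ is a certificate. By Lemma~\ref{lem:basic}(d), there is $\z\neq0$ with $\z^\top Q(\y(\theta_0))\z\leq0$. Taking absolute values, we may assume that $\z$ is nonnegative. For this fixed $\z$,
\[
\z^\top Q(\y(\theta))\z=A-B/\theta-C\theta
\]
with $B,C\geq0$. This function is concave, so it is also nonpositive at one end of the interval.

If that end is $\sqrt\kappa$, then $(x_2/\kappa,x_3,\ldots,x_n)$ has a certificate ending in $1$. Replacing its initial $0$ by $0,1-\kappa$ shows that $(x_1,\ldots,x_n)$ is saturated. If that end is $1$, then $(x_2,\ldots,x_{n-1},x_n/\kappa)$ has such a certificate. Replacing its final $1$ by $\kappa,1$ shows that $(x_2,\ldots,x_n,x_1)$ is saturated.
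\end{IEEEproof}

\section{Synthetic comparisons}\label{sec:synthetic}
The synthetic experts of \cite{MJB} bound an unobserved edge by closing a path into a cycle. The same step works here.

\begin{defn}
For $\x\in[0,1]^m$, the \textbf{closing bound} is
\[
L(\x)=\min_{0\leq k\leq m}\bigl(1-W(x_k,\ldots,x_1)\bigr)\bigl(1-W(x_{k+1},\ldots,x_m)\bigr).
\]
\end{defn}

\begin{lem}\label{lem:synthetic}
Let a path on vertices $1,\ldots,m+1$, with $m\geq2$, have weights $x_i=f(i,i+1)$. Closing it into a cycle gives a weighting that obeys the independent curl condition if and only if
\begin{equation}\label{eq:synthetic}
L(\x)\leq f(m+1,1)\leq1-L(\bar\x).
\end{equation}
\end{lem}
\begin{IEEEproof}
With $t=f(m+1,1)$, the rotations of the cycle are $(x_{k+1},\ldots,x_m,t,x_1,\ldots,x_k)$ for $0\leq k\leq m$. By Lemma~\ref{lem:basic}(c), one of them is saturated exactly when $t\geq L(\x)$. The complement gives the upper bound.
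\end{IEEEproof}

By Lemma~\ref{lem:necessary}, all dice satisfy (\ref{eq:synthetic}). This is also true for $m=1$, where both bounds equal $1-x_1$. The next section shows that every value in the interval is attained.

\begin{exmp}
For $\x=(\frac13,\frac13,\frac13)$ the interval is $[\frac13,1]$, whereas the ordinary curl allows all of $[0,1]$. Efron's dice attain the left endpoint.
\end{exmp}

\section{Equivalence on cycles}\label{sec:equiv}
\begin{thm}\label{thm:main}
Let $n\geq3$. A tuple $\x\in[0,1]^n$ is cyclic if and only if $\x$ and $\bar\x$ each have a saturated rotation.

In that case it is realized by one constant die and $n-1$ dice with at most four faces, found with $O(n^2)$ arithmetic operations and comparisons. If $\x$ is also rational, it is realized by fair dice.
\end{thm}

Lemma~\ref{lem:necessary} is one direction, and the next two subsections prove the other. We cut the cycle with a constant die. Each remaining die gets a hidden state saying whether it falls below or above that constant. Within a state only a path is left, and a path has no curl to obstruct it.

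\subsection{Choosing the hidden states}
The two directions of the cycle may be saturated at different rotations. We first show that one cut serves both.

\begin{lem}\label{lem:cut}
If $\x$ and $\bar\x$ each have a saturated rotation, then some rotation $\y$ of $\x$ has both $\y$ and $\bar\y$ saturated.
\end{lem}
\begin{IEEEproof}
Let $\y$ be a saturated rotation of $\x$. If two consecutive entries of $\y$ have sum at most $1$, then $\bar\y$ is saturated by Lemma~\ref{lem:basic}(b). Otherwise all $n-1\geq2$ consecutive pairs have sum above $1$. A rotation separates at most one of these pairs, so every rotation of $\x$ is saturated. We then take one whose complement is saturated.
\end{IEEEproof}

Next we choose the probability $r_i$ that $X_i$ falls below the constant.

\begin{lem}\label{lem:marginals}
If $\x$ and $\bar\x$ are saturated, there are $r_2,\ldots,r_n\in[0,1]$ with $r_2=x_1$, $r_n=1-x_n$ and
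\begin{equation}\label{eq:window}
r_{i+1}(1-r_i)\leq x_i\leq1-r_i(1-r_{i+1})
\end{equation}
for $2\leq i\leq n-1$.
\end{lem}
\begin{IEEEproof}
Put
\[
\alpha_i=1-W(1-x_1,\ldots,1-x_i),\quad \beta_i=W(x_1,\ldots,x_i).
\]
The definition of $W$ gives $\alpha_i\leq x_i\leq\beta_i$ and $\alpha_1=\beta_1=x_1$. For $i\geq2$ it also gives
\begin{equation}\label{eq:ab}
\beta_i(1-\beta_{i-1})\leq x_i,\qquad (1-\alpha_i)\alpha_{i-1}\leq1-x_i.
\end{equation}
We work backwards, keeping $r_{i+1}\in[\alpha_i,\beta_i]$. Saturation means $\beta_n=1$ and $\alpha_n=0$, so (\ref{eq:ab}) places $r_n=1-x_n$ in $[\alpha_{n-1},\beta_{n-1}]$. For $i=n-1,\ldots,2$ there are two cases.
\begin{enumerate}
\item If $r_{i+1}\geq x_i$, take $r_i=\beta_{i-1}$. The left inequality in (\ref{eq:window}) follows from $r_{i+1}\leq\beta_i$ and (\ref{eq:ab}). The right one follows from $1-r_{i+1}\leq1-x_i$.
\item If $r_{i+1}<x_i$, take $r_i=\alpha_{i-1}$. The left inequality is immediate. The right one follows from $r_{i+1}\geq\alpha_i$ and (\ref{eq:ab}).
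\end{enumerate}
We finish with $r_2\in[\alpha_1,\beta_1]=\{x_1\}$.
\end{IEEEproof}

\subsection{From hidden states to dice}
A prefix graph \cite{MJB} ranks one vertex first and leaves the weights among the others alone. Mixing this operation with its mirror image realizes any path. The resulting dice also appear in \cite{VH}.

\begin{obs}\label{obs:path}
Let $g_2,\ldots,g_{n-1}\in[0,1]$. Put $Z_2=2$. Independently, let $Z_{i+1}=-(i+1)$ with probability $g_i$ and $Z_{i+1}=i+1$ otherwise. Each new die ranks last or first among those so far, so $\Pr(Z_i>Z_{i+1})=g_i$.
\end{obs}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Rotate $\x$ as in Lemma~\ref{lem:cut} and take $r_i$ from Lemma~\ref{lem:marginals}. Let $S_2,\ldots,S_n\in\{-1,1\}$ be independent of each other and of the $Z_i$, with $\Pr(S_i=-1)=r_i$. Define
\[
X_1=0,\qquad X_i=(n+1)S_i+Z_i\quad(2\leq i\leq n).
\]
No two dice share a face, and $X_i$ has the sign of $S_i$. Therefore $f(1,2)=r_2=x_1$ and $f(n,1)=1-r_n=x_n$.

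For $2\leq i\leq n-1$, the situational weight $f_u(i,i+1)$ is $1$ if $u_i>u_{i+1}$, is $0$ if $u_i<u_{i+1}$, and is $g_i$ otherwise. By Observation~\ref{obs:states},
\begin{align*}
f(i,i+1)={}&r_{i+1}(1-r_i)\\
&+g_i\bigl(r_ir_{i+1}+(1-r_i)(1-r_{i+1})\bigr).
\end{align*}
As $g_i$ runs over $[0,1]$, this runs over the whole interval in (\ref{eq:window}), and no other edge of the cycle is affected. So we can choose $g_i$ to make it equal to $x_i$.

Testing all rotations takes $O(n^2)$ operations, and the rest takes $O(n)$. All operations are rational. Thus a rational $\x$ gives rational face probabilities, and repeating faces makes the dice fair.
\end{IEEEproof}

\begin{exmp}
For $\x=(\frac13,\frac13,\frac13,\frac13)$ the construction gives $(r_2,r_3,r_4)=(\frac13,\frac12,\frac23)$ and $g_2=g_3=0$. Up to an increasing relabeling of faces, these are the dice of Table~\ref{tab:efron}.
\end{exmp}

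\subsection{Implications for cyclic tuples}
By Lemma~\ref{lem:basic}(c), a triple $(a,b,c)\in[0,1]^3$ is saturated exactly when $b\geq(1-a)(1-c)$. For $n=3$, Theorem~\ref{thm:main} is therefore Trybu\l a's criterion. The first open case also has a short form, in which the curl appears with a quadratic correction.

\begin{cor}\label{cor:four}
A tuple $\x\in[0,1]^4$ is cyclic if and only if both $\x$ and $\bar\x$ satisfy
\[
x_1+x_2+x_3+x_4\geq1+x_1x_3+x_2x_4+\min_ix_ix_{i+1}.
\]
\end{cor}
\begin{IEEEproof}
If $a,d<1$, Lemma~\ref{lem:basic}(c) shows that $(a,b,c,d)$ is saturated exactly when $b(1-d)+c(1-a)\geq(1-a)(1-d)$. If $a=1$ or $d=1$, both statements hold. The inequality expands to $a+b+c+d\geq1+ac+bd+ad$, and only the last term depends on the rotation.
\end{IEEEproof}

The complement of $(.9,.5,.9,.5)$ fails this test, since $1.2<1.31$. In contrast, $(.9,.9,.5,.5)$ and its complement both contain the saturated pair $(.5,.5)$.

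The theorem also recovers (\ref{eq:pin}). For a constant sequence of length $n$, the least eigenvalue of $Q(t,\ldots,t)$ is $1-2\sqrt t\cos(\pi/(n+2))$. The sequence is thus saturated exactly when $t\geq1-\pi_n$.

We can now close the exponential gap left in \cite{VH}. Note that $\pi/8<0.4$.

\begin{thm}\label{thm:volume}
For $n\geq4$, the volume $p_n$ of the set of cyclic $n$-tuples satisfies
\[
-2(\pi/8)^n\leq(1-p_n)-2^{1-n}\leq8(\pi/8)^{n-1}.
\]
\end{thm}
The proof is in Appendix~\ref{apx:volume}.

\subsection{Implications for sufficiency on other graphs}
On a general graph, several paths may bound the same missing edge. Their bounds can multiply, because disjoint sets of dice are independent. No single cycle detects this effect, and it can occur as soon as two cycles share an edge.

\begin{thm}\label{thm:cactus}
For a graph $G$, the following are equivalent.
\begin{enumerate}
\item Every weighting of $G$ that obeys the independent curl condition is a dice graph.
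\item No edge of $G$ lies on two cycles.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{apx:cactus}.

On cliques the gap is large. The sequence $(.4,.4,.4)$ is saturated, so the condition allows every weighting with values in $[.4,.6]$. The range that dice can guarantee shrinks like $1/n$.

\begin{thm}\label{thm:margin}
Every weighting of $K_n$ with all weights within $\frac1{32n}$ of $\frac12$ is a dice graph. On the other hand, for every $n\geq2$ there is a tournament on $n$ vertices for which no dice achieve $f(i,j)\geq\frac12+\frac{2000}{n}$ on all arcs $i\to j$.
\end{thm}
The proof is in Appendix~\ref{apx:margin}. We have not optimized the constants.

\section{Conclusion}\label{sec:conclusion}
We have characterized the cyclic tuples of every length. The analogy with expert graphs survives the loss of convexity: two hidden states per die suffice, and a continued fraction takes the place of the sum along a path. The characterization gives exact intervals for the edge that closes a path, the asymptotic volume of the impossible tuples, and the class of graphs on which cycle conditions are enough.

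Two questions seem natural next. One is to describe the dice graphs on two cycles sharing a path, the smallest case beyond Theorem~\ref{thm:cactus}. The other is to find the best constant in Theorem~\ref{thm:margin}.

\appendix
\subsection{Proof of Theorem~\ref{thm:volume}}\label{apx:volume}
Let $N$ be the set of $\x\in(0,1)^n$ with no saturated rotation. If $\x\in N$ then $x_1+x_2<1$, so $\bar\x\notin N$. Theorem~\ref{thm:main} therefore gives
\[
1-p_n=2\vol(N).
\]
We will repeatedly use $\int_0^1\sqrt{s(1-s)}\,ds=\pi/8$.

Define $\Phi$ on $(0,1)^n$ by $\Phi(\s)_i=s_i(1-s_{i-1})$, where $s_0=s_n$. Its Jacobian determinant is
\[
J(\s)=\prod_i(1-s_i)-\prod_is_i.
\]
Let $H$ be the image of $\{J>0\}$ under $\Phi$.

For $\x\in(0,1)^n$, let $M$ be the composition of the maps $t\mapsto x_i/(1-t)$, applied for $i=1,\ldots,n$. Its domain consists of those $t\in[0,1)$ for which all $n$ successive values are below $1$. If nonempty, this is an interval starting at $0$, on which $M$ is increasing and strictly convex. Preimages $\s$ of $\x$ correspond bijectively to fixed points $s_n$ of $M$, and
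\[
M'(s_n)=\prod_i\frac{x_i}{(1-s_{i-1})^2}=\prod_i\frac{s_i}{1-s_i}.
\]
Thus $J(\s)>0$ exactly when $M'(s_n)<1$.

\begin{lem}\label{lem:H}
$H\subseteq N$ and $2^{-n}-(\pi/8)^n\leq\vol(H)\leq2^{-n}$.
\end{lem}
\begin{IEEEproof}
If $\x=\Phi(\s)$, the recursion for $W$, from any starting point, stays below the corresponding $s_i<1$. Hence $\x\in N$.

A strictly convex function has at most one fixed point with slope below $1$. So $\Phi$ is injective on $\{J>0\}$, and
\[
\vol(H)=\int\max(J,0)=2^{-n}-\int\min\Bigl(\prod_i(1-s_i),\prod_is_i\Bigr).
\]
The minimum is at most the geometric mean, whose integral is $(\pi/8)^n$.
\end{IEEEproof}

For the upper bound, define symmetric $n\times n$ matrices $Q^+$ and $Q^-$ by
\[
\z^\top Q^\pm\z=\sum_{i=1}^nz_i^2-2\sum_{i=1}^{n-1}\sqrt{x_i}\,z_iz_{i+1}\mp2\sqrt{x_n}\,z_nz_1.
\]
Let $E^\pm$ be the set of $\x\in(0,1)^n$ for which $Q^\pm$ is positive definite.

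\begin{lem}\label{lem:sandwich}
$E^+\subseteq H$ and $N\subseteq E^-$.
\end{lem}
\begin{IEEEproof}
Let $\x\in E^+$. The nonnegative irreducible matrix $I-Q^+$ has a positive Perron eigenvector $\z$, with eigenvalue below $1$. Hence
\[
\sqrt{x_{i-1}}\,z_{i-1}+\sqrt{x_i}\,z_{i+1}<z_i.
\]
With $\sigma_i=\sqrt{x_i}\,z_i/z_{i+1}$, this reads $\sigma_{i-1}+x_i/\sigma_i<1$. So all $\sigma_i<1$, and $x_i/(1-\sigma_{i-1})<\sigma_i$. It follows that $M$ is defined on $[0,\sigma_n]$, with $M(0)>0$ and $M(\sigma_n)<\sigma_n$. There is a fixed point in between, and by convexity its slope is below $1$. Thus $\x\in H$.

Now let $\x\in N$ and $\z\neq0$. The $n$ numbers $z_1z_2,\ldots,z_{n-1}z_n,-z_nz_1$ have a nonpositive product, so one of them is nonpositive. Delete the corresponding term from $\z^\top Q^-\z$, and then replace each $z_i$ by $|z_i|$, giving every remaining cross term a minus sign. Neither step increases the value. The result is the quadratic form of $Q(\y)$, where $\y$ consists of $n-1$ cyclically consecutive entries of $\x$. Since $\y$ is not saturated, the value is positive.
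\end{IEEEproof}

\begin{lem}\label{lem:gap}
$\vol(E^-\setminus E^+)\leq4(\pi/8)^{n-1}$.
\end{lem}
\begin{IEEEproof}
Let $\x\in E^-\setminus E^+$. Put $\y=(x_2,\ldots,x_{n-2})$, which has length $m=n-3$. The submatrix of $Q^\pm$ on indices $2,\ldots,n-1$ is $Q(\y)$, and it is positive definite. Let $a$ and $b$ be the first and last diagonal entries of $Q(\y)^{-1}$, and let $c$ be its off-diagonal corner entry. Let $w_1,\ldots,w_m\in(0,1)$ be the values of the recursion for $\y$. We have $\det Q(\y)=\prod_i(1-w_i)$, so Cramer's rule gives
\[
b=\frac1{1-w_m},\qquad c=\frac{\sqrt{y_1\cdots y_m}}{\prod_{i=1}^m(1-w_i)}.
\]
Also $a\geq1$, since $Q(\y)$ is positive definite with unit diagonal.

The Schur complement of $Q(\y)$ in $Q^\pm$ is
\[
\begin{pmatrix}1-ax_1&\mp\sqrt{x_n}-\gamma\\ \mp\sqrt{x_n}-\gamma&1-bx_{n-1}\end{pmatrix},\qquad\gamma=c\sqrt{x_1x_{n-1}}.
\]
Its diagonal entries are positive. If $\rho$ is their geometric mean, then $|\sqrt{x_n}-\gamma|<\rho\leq\sqrt{x_n}+\gamma$. Hence $|\rho-\gamma|\leq\sqrt{x_n}\leq\rho+\gamma$, which confines $x_n$ to an interval of length $4\rho\gamma$. Integrating this length over $0<x_1<1/a$ and $0<x_{n-1}<1/b$ gives
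\[
4(\pi/8)^2c\,(ab)^{-3/2}\leq4(\pi/8)^2c\,b^{-3/2}.
\]
Finally, substitute $y_i=w_i(1-w_{i-1})$, with Jacobian $\prod_{i<m}(1-w_i)$. Then
\[
c\,b^{-3/2}\,d\y=\prod_{i=1}^m\sqrt{w_i(1-w_i)}\,dw_i,
\]
which integrates to $(\pi/8)^{n-3}$.
\end{IEEEproof}

Lemmas~\ref{lem:H} and~\ref{lem:sandwich} give $H\subseteq N\subseteq H\cup(E^-\setminus E^+)$. The volume bounds of Lemmas~\ref{lem:H} and~\ref{lem:gap} now prove Theorem~\ref{thm:volume}.

\subsection{Proof of Theorem~\ref{thm:cactus}}\label{apx:cactus}
Suppose first that no edge lies on two cycles. Every block of $G$ is then a vertex, an edge or a cycle. By Theorem~\ref{thm:main}, each block is realized by dice with finitely many faces. Components can be handled separately, so it is enough to join two realizations that share one vertex $v$.

Write each realization as a list of pairs (die, probability), in increasing order of face. Split the entries of $v$ into adjacent pieces until both lists show the same sequence of probabilities for $v$. Now merge the lists, identifying these entries and keeping the order within each list. Assigning increasing faces to the merged list realizes both parts at once.

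For the converse, suppose some edge lies on two cycles. Then $G$ contains a \emph{theta}, that is, three internally disjoint paths $P_1,P_2,P_3$ between two vertices $s,t$. We name them so that $P_1$ and $P_2$ each have at least two edges.

\begin{lem}\label{lem:theta}
Every theta has a weighting that obeys the independent curl condition but is not a dice graph.
\end{lem}
\begin{IEEEproof}
By induction, a sequence of $k$ entries $\frac14$ has path weight $\omega_k=k/(2k+2)$. Let $P_3$ have $m$ edges and put $\delta=1-\omega_m$. Use the weights
\begin{align*}
P_1\text{ from $t$ to $s$}:&\quad(0,\ldots,0,\delta),\\
P_2\text{ from $t$ to $s$}:&\quad(\delta,0,\ldots,0),\\
P_3\text{ from $s$ to $t$}:&\quad\y=(\tfrac14,\ldots,\tfrac14).
\end{align*}
A directed cycle that follows $P_1$ or $P_2$ from $s$ to $t$ contains a weight $1$. The other two directed cycles contain $(\delta,\y)$ or $(\y,\delta)$, and these are saturated by Lemma~\ref{lem:basic}(c). So the condition holds.

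Suppose dice realize these weights. Let $c$ be the neighbor of $s$ on $P_1$, and let $c'$ be the neighbor of $t$ on $P_2$. Almost surely $X_t<X_c$ and $X_{c'}<X_s$. Hence $X_t>X_s$ implies both $X_c>X_s$ and $X_t>X_{c'}$. These two events are independent, so $\Pr(X_t>X_s)\leq\delta^2$. But (\ref{eq:synthetic}), applied to $P_3$, gives
\[
\Pr(X_t>X_s)\geq\min_{0\leq k\leq m}(1-\omega_k)(1-\omega_{m-k})>\delta^2,
\]
because $\omega_k$ is strictly increasing. This is a contradiction.
\end{IEEEproof}

We must extend this weighting to all of $G$. Choose a theta with the fewest vertices, and suppose $G$ has a further edge between two of them. That edge cannot join two vertices of the same $P_i$, since it would shorten the path. So it forms a subdivision of $K_4$ with the theta. Removing any one of the six paths of this subdivision leaves a theta, so by minimality none of them has an interior vertex. The vertices are then $s,t,c,c'$, the extra edge is $\{c,c'\}$, and $m=1$.

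In that case put $f(c,c')=1$. Every directed cycle through the new edge contains one of the arcs $c\to c'$, $c\to t$, $s\to c'$ of weight $1$, except for $c'\to c\to s\to t\to c'$. This last cycle contains the saturated pair $(\frac34,\frac14)$.

Finally, rank the remaining vertices of $G$ in any order above the theta. Give each remaining edge weight $1$ from its higher end. A cycle that leaves the theta has weight $1$ out of its highest vertex in both directions. The condition therefore holds on $G$, and the weighting is still not a dice graph. This proves Theorem~\ref{thm:cactus}.

\subsection{Proof of Theorem~\ref{thm:margin}}\label{apx:margin}
\emph{Construction.} Write the target as $f(i,j)=\frac12+\frac{e_{ij}}{32n}$, where $e_{ij}=-e_{ji}\in[-1,1]$ and $e_{ii}=0$. Put $h=\frac1{4n}$, $c_i=(4i-3)h$ and
\begin{align*}
\psi(t)&=\tfrac12\max(0,h-|t|),\\
\phi_i(t)&=\psi(t-c_i)-\psi(t-c_i-2h).
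\end{align*}
The function $\phi_i$ is supported on $[\frac{i-1}n,\frac in]$ and has slope at most $\frac12$ in absolute value. It satisfies $\int\phi_i=0$ and $\phi_i(c_i)=\frac1{8n}$. Hence
\[
F_j(t)=\frac{1+t}2+\sum_ie_{ij}\phi_i(t)
\]
is a continuous distribution function on $[-1,1]$.

Once again each die has two hidden states, now equally likely. In one, $X_j$ equals a variable $A_j$ that is uniform on $\{-c_j,c_j\}$. In the other, it equals a variable $B_j$ with distribution function $F_j$. All choices are independent.

By symmetry $\Pr(A_i>A_j)=\frac12$. Next, $\Pr(B_i>B_j)=\int F_j\,dF_i=\frac12$, because the supports of the $\phi_k$ have disjoint interiors and
\[
\int\phi_k=\int(1+t)\phi_k'=\int\phi_k\phi_k'=0.
\]
Finally,
\[
\Pr(A_i>B_j)=\frac{F_j(c_i)+F_j(-c_i)}2=\frac12+\frac{e_{ij}}{16n},
\]
and $\Pr(B_i>A_j)$ has the same value since $e_{ji}=-e_{ij}$. Averaging the four cases gives the target.

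\emph{Upper bound.} We may assume $n\geq20$, since the claim is trivial for smaller $n$. Put $K=\lfloor n/20\rfloor\geq n/40$, and take any $n$ dice. By Lemma~\ref{lem:faces} we can give them finitely many faces. We can then spread each face over a tiny interval, which makes the distributions continuous and changes no weight.

Cut the line into $K$ intervals, each of total mass $n/K$ over all dice. Let $I_i$ be the index of the interval containing $X_i$, and let $m_{ib}=\Pr(I_i=b)$. Then
\[
|f(i,j)-\Pr(I_i\geq I_j)|\leq\sum_bm_{ib}m_{jb}.
\]
Round the distribution function of each $I_i$ down to multiples of $1/K$. Let $\tilde f(i,j)$ be the value of $\Pr(I_i\geq I_j)$ after rounding. Each of the two roundings changes this probability by at most $1/K$, so
\[
\sum_{i<j}|f(i,j)-\tilde f(i,j)|\leq\frac{n^2}K+\frac K2\Bigl(\frac nK\Bigr)^2\leq60n.
\]
There are $\binom{2K-1}K\leq4^K$ rounded distributions, and hence at most $4^{Kn}\leq2^{n^2/10}$ arrays $\tilde f$. Each array defines a tournament, in which $i\to j$ for $i<j$ exactly when $\tilde f(i,j)>\frac12$.

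Suppose the dice realize a tournament $T$ with margin $2000/n$. Then $T$ differs from the tournament of $\tilde f$ on at most $0.03n^2\leq\frac1{10}\binom n2$ pairs. The binary entropy of $\frac1{10}$ is below $0.47$, so the number of such $T$ is at most
\[
2^{n^2/10+0.47\binom n2}<2^{\binom n2}.
\]
Some tournament is therefore missed, which proves Theorem~\ref{thm:margin}.

\end{document}
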